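# How much memory it takes to coordinate in a non-stationary world

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Minority Game with $N$ agents and $P=\alpha N$ states of the world, one of which is redrawn every $\tau$ rounds. Each agent has $k$ internal states and sees her own actions only for the state that occurs. She may also consult the full record of past states and of a public signal of $2\log_2N$ bits per round, such as the attendance. We prove that if $k\le N^{1/2-\delta}$ and $\tau\le N^{\delta/200}$, then under every learning rule and at all times the attendance has, as $N\to\infty$, the Gaussian law of coin tossing. A rule with $\sqrt N$ states does strictly better. So for $\tau=N^{o(1)}$ coordination costs $(\frac12+o(1))\log_2N$ bits per agent, although each state is seen about $\tau$ times. This range of $\tau$ is sharp: the constant drops below $\frac12$ once $\tau$ is a positive power of $N$, and ten states suffice once it is a large power.

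---

People who share a road or a market must learn from experience how to keep out of each other's way. Each round teaches an individual very little, because the outcome is set mostly by everybody else. She has to accumulate weak evidence over many rounds, and in a changing world she has to do so before the evidence expires. It is natural to ask how much memory this takes.

The Minority Game [1,2] gives the question a precise form. Marsili, Mulet, Ricci-Tersenghi and Zecchina [3] studied agents who keep a real-valued score for each strategy and forget at a rate $\lambda$. Using replicas and simulations, they found that coordination is lost when $\lambda$ is too large, and that the loss is abrupt when the states of the world are gradually replaced. Discounted scores were studied further in [4]. These results concern one family of rules. They leave open whether better designed agents could manage with far less memory.

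Similar questions arise for synapses with finitely many states [5]. Baldassi *et al.* [6] observed numerically that their perceptron algorithm works best with about $\sqrt N$ hidden states per synapse. The closest rigorous results concern the coin problem, in which a single automaton reads $n$ random bits. Computing their majority in one pass takes $\Omega(\log n)$ bits [7], and detecting a bias $n^{-c}$ takes polynomially many states when $c>1/3$ [8]. With $L$ passes the bound for majority is $\Omega((\log n)/L)$ bits [9]. Some decay with $L$ is unavoidable, since rereading the data can replace memory [10,11]. Our agents reread every state about $\tau$ times, and they also communicate through the attendance, so these bounds do not apply to them.

In this letter we show that slow random renewal of the world removes almost all the benefit of rereading. For $\tau=N^{o(1)}$, which includes the constant $\tau$ of [3], every rule that coordinates needs $N^{1/2-o(1)}$ states. In a fixed world the same holds for the first $o(P\ln N)$ rounds. Explicit rules show that neither the exponent $\frac12$ nor these two ranges can be improved.

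The world is that of [3]. Fix $\alpha>0$ and let $P=\lfloor\alpha N\rfloor$. State $\mu$ is a *row* $x^\mu=(a^\mu_{s,i})\in\{\pm1\}^{2N}$, which lists the action of each agent $i$ under each strategy $s=\pm$. Initially all entries are independent fair signs. We write $X_t=(x_t^\mu)$ for the table at time $t$, and $X_t^D$ for its rows in a set $D$.

Agent $i$ has a memory $M_{t,i}\in\{1,\dots,k\}$, initially constant. There is also a public record $\Pi_t$ of unlimited size, which in particular serves as a clock. Put $Z_t=(\Pi_t,M_{t,1},\dots,M_{t,N})$. Round $t=0,1,\dots$ runs as follows.

1. Each agent chooses $s_i(t)$ as a function of $\Pi_t$ and $M_{t,i}$.
2. A uniform label $\mu=\mu(t)$ is drawn, and we say that this row is *read*. The attendance is $A(t)=\sum_ia^\mu_{s_i(t),i}$.
3. The label and a signal are added to the record. The signal is any function of $(Z_t,\mu,x^\mu_t)$ with at most $N^2$ values, for instance $A(t)$.
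4. Each agent computes $M_{t+1,i}$ from the record, $M_{t,i}$, and her two entries $a^\mu_{\pm,i}$.
5. If $\tau$ divides $t+1$, a uniformly chosen row is redrawn and its label is recorded.

The fixed world is $\tau=\infty$. A *rule* is any choice of these functions. They may depend on $i$, on $t$, and on coins that are independent of the world. The dynamics of [3] is an example, for any forgetting and learning rates, once each agent's scores are rounded to $k$ possible values. As in that dynamics, an agent meets her entries only when their row is read. She cannot scan her whole table at will.

Efficiency is measured by
$$\sigma^2=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,A(t)^2,$$
where $\mathbb E$ includes the average over tables. Coin tossing gives $\sigma^2=N$. We say that the agents *coordinate* if $\limsup_{N\to\infty}\sigma^2/N<1$.

**Theorem 1.** *For $\alpha>0$ and $u\in\mathbb R$ there is a constant $C$ with the following property. Let $K\ge\ln N$ and $k\le\sqrt N/K^{200}$. Suppose that either*

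*(a) $\tau=\infty$ and $t\le\frac1{10}P\ln K$, or*

*(b) $\tau\le K$ and $t$ is arbitrary.*

*Then every rule satisfies*
$$\left|\mathbb E\,e^{\mathrm iuA(t)/\sqrt N}-e^{-u^2/2}\right|\le C/K.\tag{1}$$

For $k\le N^{1/2-\delta}$ with $\delta>0$ fixed, take $K=N^{\delta/200}$. If $\tau\le K$, then $A(t)/\sqrt N$ tends to a standard Gaussian, uniformly in $t$. Using $y^2/2\ge1-\cos y$ and letting $u\to0$ gives $\liminf\sigma^2/N\ge1$. In a fixed world, nothing is gained before round $\delta P\ln N/2000$.

**Theorem 2.** *For every $\alpha>0$ the agents can coordinate with*

*(a) $k\le\sqrt N$, for every $\tau$;*

*(b) $k=\lceil N^{(1-\gamma)/2}\ln N\rceil$, if $N^\gamma\le\tau\le\infty$ with $0<\gamma\le\frac12$ fixed, using learning periods of $O(P\ln N)$ rounds;*

*(c) $k=10$, if $N^{C_0}\le\tau\le\infty$, where $C_0$ is an absolute constant.*

*For any $\varepsilon>0$ they can achieve $\limsup\sigma^2/N\le\varepsilon$ with the same $k$, provided that $\alpha\le\alpha_0(\varepsilon)$ and, in (a), $\tau\ge\tau_0(\varepsilon)$.*

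We begin with Theorem 1. The proof cuts time into short blocks, within which almost no row is read twice. Lemmas 1–3 bound what can be learned in one block. Lemma 4 then deals with rereading across blocks, which is the main difficulty.

By averaging over the coins we may assume that the rule is deterministic. Constants $C$ depend only on $\alpha$ and $u$, and we may assume that $K$ is large. Note that $K^{400}\le N\le e^K$. The block length $w$ is the largest integer not exceeding $P/K^{78}$ that, in case (b), is a multiple of $\tau$. Set
$$p=w/P\in[\tfrac12K^{-78},K^{-78}],\qquad\theta=K^{10},\qquad\kappa=\theta^{-7}.$$

We use the bounded differences inequality and four other standard facts [12]:

- Pinsker's inequality, $\mathrm{KL}(\nu\|\nu')\ge\frac12\|\nu-\nu'\|_1^2$.
- The entropy inequality, $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^f$.
- Gaussian concentration, $\ln\mathbb Ee^f\le\mathbb Ef+L^2/2$ for an $L$-Lipschitz function of a standard Gaussian vector.
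- Han's inequality: if $Y$ consists of $n$ independent rows and $W$ is any variable, the mutual information $I(Y^S;W)$, averaged over sets $S$ of size $f$, is at most $(f/n)I(Y;W)$.

Each round raises $I(\Pi_t;X_t)$ by at most $2\ln N$. By Han's inequality, each renewal multiplies it by at most $1-1/P$. Hence, in both cases of the theorem,
$$I(Z_t;X_t)\le2\min(t,\tau P)\ln N+N\ln k\le CK^2P.\tag{2}$$

The first tool concerns one agent. A *read-once program* is an acyclic directed graph in which each internal node reads an input bit and has one outgoing edge for each value, and no path reads a bit twice. Sinks carry the outputs. We need a multiplicative form of the coin bound. The exponent $\frac13$ comes from [8], and following the two acceptance probabilities from node to node is the approach of [8,13].

**Lemma 1.** *Let a read-once program with at most $S\ge1$ internal nodes accept with probability $a$ on fair bits, and with probability $b$ on independent signs whose means lie in $[-\beta,\beta]$. If $0<11\beta S^{1/3}\le\epsilon\le\frac14$, then*
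$$b\le(e/\epsilon)^{3\epsilon}a^{1-3\epsilon}.$$

*Proof.* Let $a_v,b_v$ be the two probabilities starting from node $v$. For $y\ge1$ define
$$c_v=b_v^{1+\epsilon},\qquad\ell_v(y)=c_v-ya_v,\qquad\Psi(y)=\max\{0,\max_v\ell_v(y)\}.$$
Then $\Psi$ is non-increasing, $\Psi(1)\le1$, and $\ell_v(y)\le0$ at sinks.

Consider an internal node with children $\pm$. Write $c_\pm=\bar c\pm\Delta c$ and $a_\pm=a_v\pm\Delta a$, and let $\hat c\le\bar c+\beta|\Delta c|\le\frac32\bar c$ be the biased mean of $c_\pm$. Nodes with $\bar c=0$ have $\ell_v\le0$ and play no role below. With $r=1/(1+\epsilon)$, Taylor's formula gives
$$z^r\le1+r(z-1)-\epsilon(z-1)^2/128\qquad(0\le z\le4).$$
Apply this to $z=c_\pm/\hat c$, which has mean 1 and variance at least $\frac34(\Delta c/\hat c)^2$ under the biased law. Since $c_v=\hat c\,(\mathbb Ez^r)^{1/r}\le\hat c\,\mathbb Ez^r$, we get
$$c_v-\bar c\le\beta|\Delta c|-\frac{\epsilon(\Delta c)^2}{256\,\bar c}\le\frac{64\beta^2\bar c}{\epsilon}.$$

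Define the gain of $v$ as
$$\ell_v(y)-\max_\pm\ell_\pm(y)=c_v-\bar c-|\Delta c-y\Delta a|.$$
It can be positive only if $|\Delta c-y\Delta a|<\beta|\Delta c|$, which confines $\ln y$ to an interval of length $3\beta$. When it is positive we have $\bar c<c_v$, so it is at most $64\beta^2c_v/\epsilon$.

Fix $x\ge1$. By averaging over $\ln y$, there is $y\in[e^\epsilon x,e^{2\epsilon}x]$ at which at most $3\beta S/\epsilon$ nodes have positive gain. Any node with $\ell_v(y)>0$ satisfies $\Psi(x)\ge c_v(1-x/y)\ge\epsilon c_v/2$. Start at a node maximizing $\ell_v(y)$, and move to the better child until $\ell_v(y)\le0$. Adding the gains along the way gives
$$\Psi(e^{2\epsilon}x)\le\Psi(y)\le\frac{3\beta S}\epsilon\cdot\frac{64\beta^2}\epsilon\cdot\frac{2\Psi(x)}\epsilon\le\frac{\Psi(x)}e.$$
Thus $b^{1+\epsilon}\le e^{2j\epsilon}a+e^{-j}$ for all integers $j\ge0$. We may assume $b\ge a>0$. Choosing $j=\lceil\ln(1/(a\epsilon))\rceil$ gives $ba^\epsilon\le ae^{(2j+1)\epsilon}\le a\,e^{3\epsilon}(a\epsilon)^{-2\epsilon}$, which implies the claim. ∎

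Next we need a distance between collective behaviours. For a profile $s\in\{\pm\}^N$, let $v_s\in\mathbb R^{2N}$ be the unit vector with entries $N^{-1/2}$ at the positions $(s_i,i)$. Then $A/\sqrt N=x\cdot v_s$. Write $\mathbb E_0$ for the average over uniform rows. Fix a phase $\xi$ and put
$$g_s(x)=\cos(u\,x\cdot v_s+\xi)-\cos\xi\,\cos^N(u/\sqrt N).$$
We have $|g_s|\le2$ and $\mathbb E_0g_s=0$. Since $\cos^N(u/\sqrt N)=e^{-u^2/2}+O(1/N)$, Eq. (1) follows if we show, uniformly in $\xi$, that
$$\mathbb E\,g_{s(t)}\big(x_t^{\mu(t)}\big)\le C/K.\tag{3}$$

For a distribution $\pi$ on profiles, let $g_\pi=\sum_s\pi(s)g_s$. Let $\tilde\pi$ be the law of $v_s+\theta^{-3}\zeta$, where $s\sim\pi$ and $\zeta$ is an independent standard Gaussian vector. This blurring is borrowed from PAC-Bayesian margin bounds [14]. Define
$$d(\pi,\pi')=\|\tilde\pi-\tilde\pi'\|_1,\qquad R(\pi)=\mathrm{KL}\big(\tilde\pi\,\|\,\mathcal N(0,\theta^{-6}\mathrm{Id})\big).$$
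By convexity $R\le\theta^6/2$, so $0\le\kappa R\le1/\theta$.

**Lemma 2.** *For $h=g_{\pi'}-g_\pi$ we have $\ln\mathbb E_0e^{\theta h}\le\theta\,d(\pi,\pi')+C$.*

*Proof.* We first replace the signs by standard Gaussians one at a time, following Lindeberg. As a function of one coordinate $z$, $H=e^{\theta h}$ satisfies $|H'''|\le C(\theta/\sqrt N)^3H$ and $e^{-C|z|}\le H(z)/H(0)\le e^{C|z|}$. Each replacement therefore multiplies the expectation by $1+O(\theta^3N^{-3/2})$. The logarithm changes in total by $O(\theta^3/\sqrt N)=O(1)$, so we may take $x$ Gaussian.

The matrix $\sum_s(\pi+\pi')(s)\,v_sv_s^{\mathsf T}$ has trace 2. Let $U$ be the span of its eigenvectors with eigenvalue above $\theta^{-2}$, so that $\dim U\le2\theta^2$. A subscript $U$ denotes projection on $U$. By Cauchy–Schwarz, $h$ is $(C/\theta)$-Lipschitz along $U^\perp$. Hence
$$\ln\mathbb E[e^{\theta h}\mid x_U]\le\theta\,\mathbb E[h\mid x_U]+C.$$
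Moreover $\mathbb E[h\mid x_U]=\sum_s(\pi'-\pi)(s)f((v_s)_U)$, where
$$f(z)=\cos(u\,x_U\cdot z+\xi)\,e^{-u^2(1-|z|^2)_+/2}.$$
This function is bounded by 1 and has Lipschitz constant at most $C(1+|x_U|)$. Blurring moves $(v_s)_U$ by at most $\sqrt2\,\theta^{-2}$ on average. Therefore
$$\mathbb E[h\mid x_U]\le d(\pi,\pi')+C(1+|x_U|)/\theta^2.$$
Finally, $\ln\mathbb Ee^{C|x_U|/\theta}=O(1)$ by Gaussian concentration. ∎

The next lemma treats the whole population during one block. A count of bits would charge $N\ln k$ for the final memories. Lemma 1 reduces this charge to $CKw$, which is much smaller than $N$.

**Lemma 3.** *Let $Y=(y^1,\dots,y^f)$ be $f\le w$ independent uniform rows. Let $W$ and $T$ be variables that may depend on $Y$, with $T$ taking at most $N^{2w}$ values. For each value of $(W,T)$ and each $i$, fix a read-once program on agent $i$'s entries of $Y$, with at most $3kw$ internal nodes and $k$ outputs. Let $M$ be the list of the $N$ outputs. If $\pi,\pi'$ are functions of $(W,T,M)$, then*
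$$\mathbb E\sum_{\mu\le f}(g_{\pi'}-g_\pi)(y^\mu)\le f\,\mathbb E\,d(\pi,\pi')+\frac{I(Y;W)+CKw}\theta.$$

*Proof.* Fix values of $W$ and $T$ and a list of outputs $o$. These determine the programs and $h=g_{\pi'}-g_\pi$. Let $a_i(o_i)$ be the probability that program $i$ outputs $o_i$ on fair bits.

Each $g_s$ uses only one of the two entries of agent $i$. So, with the other agents' entries fixed, $\sum_\mu h(y^\mu)$ is affine in her entries, with coefficients at most $2|u|/\sqrt N$ in size. The weight $e^{\theta\sum_\mu h(y^\mu)}$ thus makes her entries independent, with means at most $\beta=C\theta/\sqrt N$ in size.

Lemma 1 applies with $\epsilon=p$, because
$$\beta^3kw/p^3\le C\theta^3k/(p^2\sqrt N)\le CK^{-14}.$$
Using it to remove the conditions $M_i=o_i$ one at a time, we find
$$\mathbb E_0\Big[\mathbf 1_{M=o}\,e^{\theta\sum_\mu h(y^\mu)}\Big]\le\big(\mathbb E_0e^{\theta h}\big)^f\prod_i(e/p)^{3p}a_i(o_i)^{1-3p}.$$

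Now let $h$ be the function selected by the outputs on $Y$, and put
$$\Lambda_{W,T}(Y)=\theta\sum_\mu h(y^\mu)-f\ln\mathbb E_0e^{\theta h},$$
where the last average is over a fresh row. Summing over $o$ and using $\sum_{o_i}a_i(o_i)^{1-3p}\le k^{3p}$ gives $\mathbb E_0e^{\Lambda_{W,T}}\le(ek/p)^{3pN}$. Summing also over the values of $T$ gives
$$\ln\mathbb E_0\exp\big(\max_T\Lambda_{W,T}\big)\le2w\ln N+3pN\ln(ek/p)\le CKw.$$
The entropy inequality, applied to the law of $Y$ given $W$, yields $\mathbb E\Lambda_{W,T}\le I(Y;W)+CKw$. Lemma 2 completes the proof. ∎

We now turn to rereading. A memory that looks useless may become useful when some rows are seen again, as happens with a sum stored modulo a small integer. To account for this we introduce an observer who is given $Z_t$ and all rows outside a *hidden set* $D$. Revealing a random part of the variables in this way is known as pinning [15]. The observer knows $W_{t,D}=(Z_t,X_t^{D^c})$ and maximizes
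$$J_{t,D}(\pi)=\frac1{|D|}\sum_{\mu\in D}\mathbb E\big[g_\pi(x_t^\mu)\mid W_{t,D}\big]-\kappa R(\pi).$$
Let $\pi_{t,D}$ be a maximizer. Let $\Phi_t(n)$ be the expected maximum when $D$ is an independent uniform set of size $n$. Then $-1/\theta\le\Phi_t(n)\le2$.

The penalty $R$ makes the maximizer stable:
$$J_{t,D}(\pi)\le J_{t,D}(\pi_{t,D})-\tfrac\kappa2\,d(\pi,\pi_{t,D})^2.\tag{4}$$
Indeed, for $\pi_\eta=(1-\eta)\pi_{t,D}+\eta\pi$ we have
$$(1-\eta)R(\pi_{t,D})+\eta R(\pi)-R(\pi_\eta)\ge\eta\,\mathrm{KL}(\tilde\pi\|\tilde\pi_\eta).$$
Combine this with $J_{t,D}(\pi_\eta)\le J_{t,D}(\pi_{t,D})$ and Pinsker's inequality, and let $\eta\to0$.

Take nested uniform sets $D_1\subset D_2$ of sizes $n_1\le n_2$. Then $\pi_{t,D_2}$ is a function of $W_{t,D_1}$, and averaging over $D_1$ gives $\mathbb EJ_{t,D_1}(\pi_{t,D_2})=\Phi_t(n_2)$. By (4),
$$\tfrac\kappa2\,\mathbb E\,d(\pi_{t,D_1},\pi_{t,D_2})^2\le\Phi_t(n_1)-\Phi_t(n_2).\tag{5}$$
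In particular $\Phi_t$ is non-increasing. Since $s(t)$ is a function of $Z_t$, for every $n$ we have
$$\mathbb E\,g_{s(t)}\big(x_t^{\mu(t)}\big)\le\Phi_t(P)+1/\theta\le\Phi_t(n)+1/\theta.\tag{6}$$
A hidden row that has never been read is uniform given $W_{t,D}$, so
$$\Phi_t(n)\le2p\qquad\text{for }t<w.\tag{7}$$

To compare the observers at times $t+w$ and $t$, we must give the earlier one the rows that are read in between. This shrinks her hidden set. On the other hand, we may withhold any row that is redrawn without being read, which enlarges it. The next lemma expresses this balance.

**Lemma 4.** *Let $t$ be as in Theorem 1, let $P/K^3\le n\le P$, and put $m=\lceil3pn\rceil$ and $\phi_j=\Phi_t(n+jm)$. The inequality*
$$\Phi_{t+w}(n)\le\varrho\,\phi_j+(\phi_j-\phi_{j+1})+Cp/K^2\tag{8}$$
*holds in case (a) with $j=-1$ and $\varrho=1$. In case (b) it holds for $n=\lceil P/K^3\rceil$ and all integers $0\le j\le K^2/10$, with a number $\varrho\in[\frac12,1-\frac p{2\tau}]$ independent of $t$ and $j$.*

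*Proof.* Choose $D$ uniformly of size $n$. Split it according to what happens to its labels in rounds $t,\dots,t+w-1$:

- $O$: neither read nor redrawn;
- $F$: read exactly once and not redrawn;
- $G$: redrawn and not read;
- $Q$: all the others.

Then $\mathbb E|Q|\le2p^2n$. The number $\varrho=1-\mathbb E|G|/n$ lies in the stated range.

Let $B^*$ be the set of labels outside $D$ that are redrawn and not read. We have $\mathbb E|D\setminus O|\le2pn$ and, in case (b), $\mathbb E|B^*|\ge3w/(4\tau)$. The block involves at most $2w$ independent labels. By bounded differences, outside an event of probability $1/N$ we have $|D\setminus O|\le m$ and, in case (b), $|B^*|\ge w/(2\tau)\ge(j+1)m$. The exceptional event contributes $O(1/N)$ to (8). From now on we condition on the sizes of the five sets, and assume that they obey these bounds.

In case (a) let $B$ be empty. In case (b) choose $B\subset B^*$ uniformly, subject to $|O|+|B|=n+jm$. Put $D_1=O\cup B$ and $D_2=D_1\cup F$. In both cases
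$$n/2\le n+jm\le|D_1|\le|D_2|\le n+(j+1)m,\qquad|B|,|F|\le w.$$

Let $\Omega$ consist of $D$, $B$, the sequence of labels drawn in the block, and the new rows created in it. It is independent of $(Z_t,X_t)$. By symmetry under relabelling, $(O,F,B)$ is a uniform disjoint triple of the given sizes. Write
$$\pi'=\pi_{t+w,D},\qquad\pi_1=\pi_{t,D_1},\qquad\pi_2=\pi_{t,D_2},$$
$$\delta_1=\mathbb E\,d(\pi',\pi_1),\qquad\delta_2=\mathbb E\,d(\pi_1,\pi_2),\qquad[\pi,S]=\mathbb E\sum_{\mu\in S}\big(g_\pi(x_t^\mu)-\kappa R(\pi)\big).$$

The rows of $D_1$ are not read in the block. At its end, those in $O$ are hidden and those in $B$ have been replaced. So, given $\Omega$, the distribution $\pi'$ is a function of $W_{t,D_1}$. By (4),
$$[\pi',D_1]\le|D_1|\,\Phi_t(|D_1|)-\kappa n\delta_1^2/4.\tag{9}$$

We next remove the contribution of $B$. It is a uniform subset of $D_1$, so $[\pi_1,B]=|B|\,\Phi_t(|D_1|)$. Independence of the rows gives $I(X_t^{D_1};W_{t,D_1})\le I(X_t;Z_t)$. By Han's inequality and (2), $I(X_t^B;W_{t,D_1})$ is therefore at most $CwK^5$ on average. Apply Lemma 3 for each $\Omega$, with $T$ and the programs trivial and with the difference $g_{\pi_1}-g_{\pi'}$. Since $0\le\kappa R\le1/\theta$, this gives
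$$[\pi',B]\ge|B|\,\Phi_t(|D_1|)-w\delta_1-CwK^5/\theta.\tag{10}$$

For $F$, fix $\Omega$, take $W=W_{t,D_2}$, and let $T$ be the string of signals in the block. These determine the record throughout the block, and every row that is read except those of $F$. Each agent's final memory is then the output of a read-once program on her entries of $X_t^F$, with at most $3k$ nodes per row. Moreover $\pi'$ is a function of $W$, $T$ and these outputs.

As $F$ is a uniform subset of $D_2$, we have $[\pi_2,F]=|F|\,\Phi_t(|D_2|)$, and the average of $I(X_t^F;W)$ is at most $CwK^5$. Lemma 3 gives
$$[\pi',F]\le|F|\,\Phi_t(|D_2|)+w(\delta_1+\delta_2)+CwK^5/\theta.\tag{11}$$

Subtract (10) from (9) and add (11). By monotonicity of $\Phi_t$,
$$[\pi',O\cup F]\le(|O|+|F|)\,\phi_j+\big(2w\delta_1-\kappa n\delta_1^2/4\big)+w\delta_2+CwK^5/\theta.$$
The terms containing $\delta_1$ add up to at most $4w^2/(\kappa n)$. By (5),
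$$w\delta_2\le\frac{w^2}{2\kappa n}+\frac{\kappa n\delta_2^2}2\le\frac{w^2}{2\kappa n}+n(\phi_j-\phi_{j+1}).$$

The rows of $O\cup F$ are unchanged at time $t+w$, so this bounds their contribution to $n\Phi_{t+w}(n)$. The new rows in $G$ are independent of $\pi'$ and contribute at most zero. Each row in $Q$ contributes at most 2. Averaging over the sizes and dividing by $n$ proves (8), because the total error is at most
$$C\big(pK^8/\theta+p^2K^6/\kappa+p^2+1/N\big)\le Cp/K^2.\qquad∎$$

*Proof of Theorem 1.* Consider first the fixed world. By (6) and (7) we may assume $t=t_0+rw$, with $0\le t_0<w$ and $r\ge1$. Define $n_0=P$ and $n_{l+1}=n_l-\lceil3pn_l\rceil$. Since $rp\le\frac1{10}\ln K$, we have $n_{3r}\ge P(1-4p)^{3r}\ge P/K^3$.

The numbers $\psi_i(l)=\Phi_{t_0+iw}(n_l)+1/\theta$ are non-negative and non-decreasing in $l$. Eq. (8) reads
$$\psi_{i+1}(l)\le\psi_i(l)+2\big(\psi_i(l+1)-\psi_i(l)\big)+Cp/K^2.$$
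For $L\le3r-2$ we sum over $l<L$. The differences telescope, leaving
$$\sum_{l<L}\psi_{i+1}(l)\le\sum_{l<L+2}\psi_i(l)+CLp/K^2.$$
Iterate this $r$ times, starting from $L=r$, and use (7). The result is
$$r\,\psi_r(0)\le3r(2p+1/\theta)+Cr^2p/K^2.$$
Thus $\psi_r(0)\le C/K$, and (3) follows from (6).

In the non-stationary world the hidden set need not shrink at all. Keep $n=\lceil P/K^3\rceil$ and put $\Delta_j=\phi_0-\phi_j\in[0,3]$. Some $0\le j\le K^2/10$ must satisfy
$$\Delta_{j+1}-\Delta_j\le\tfrac12\Delta_j+1/N.$$
Otherwise $\Delta_{j+1}\ge(3/2)^j/N$ throughout this range, which eventually exceeds 3 because $N\le e^K$. For such a $j$, Eq. (8) and $\varrho\ge\frac12$ give
$$\Phi_{t+w}(n)\le\varrho\,\Phi_t(n)+Cp/K^2.$$
Since $1-\varrho\ge p/(2\tau)$, induction from (7) yields $\Phi_t(n)\le C\tau/K^2\le C/K$ for every $t$. Again (3) follows from (6). ∎

It remains to construct the rules. All three evaluate the correlation between an agent's unused strategy and the attendance. They differ in how much rereading they use to do so.

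*Proof of Theorem 2.* For (a), let $k=\lfloor\sqrt{\min(N,P)}\rfloor$ and $\omega=2\pi/k$. Fix an integer $L\ge2$, a number $0<\eta\le\frac12$, and a function $\chi:\mathbb R\to\mathbb Z$ that is bounded, odd, non-decreasing and not identically zero.

Time is divided into cycles of $L^2P$ rounds. During the first $LP$ rounds of a cycle everybody plays $+$, and agent $i$ accumulates
$$z_i=\sum_ta^{\mu(t)}_{-,i}\,\chi\big(A(t)/\sqrt N\big)\pmod k.$$
She then switches to $-$ with probability $\eta(1-\sin\omega z_i)$, and keeps her choice until the cycle ends.

Regard a redrawn row as a new row, and condition on all labels and all $+$ entries. Give row $v$ the weight $y_v=\nu_v\chi(\zeta_v)$, where $\nu_v$ counts its readings in the learning period and $\zeta_v=N^{-1/2}\sum_ia^v_{+,i}$. Then $z_i=\sum_vy_va^v_{-,i}$, and the $-$ entries are still independent fair signs. When row $v$ is played after the learning period, the agents' actions are therefore independent signs with means
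$$(1-\eta)a^v_{+,i}-\eta\sin(\omega y_v)\prod_{v'\ne v}\cos(\omega y_{v'}).\tag{12}$$

Passing to subsequences, assume that $\tau$ is constant or tends to infinity. In units of $P$ rounds, the readings and renewals of any two labels converge to independent Poisson processes of rates 1 and $\lim1/\tau$, with bounded moments. The $\zeta_v$ are independent and asymptotically Gaussian, and we write $\zeta$ for a standard Gaussian variable. Computing two moments shows that $P^{-1}\sum_vy_v^2$ converges in probability to a constant $V\le(L^2+L)\,\mathbb E\chi(\zeta)^2$. Also $\mathbb E\sum_vy_v^4=O(P)$.

It follows that $\sqrt N$ times the term subtracted in (12) equals $c\eta\,y_v+o(1)$ in mean square, where
$$c=\lim\omega\sqrt N\,e^{-\omega^2PV/2}>0.$$
Adding the squared mean and the variance of the attendance, we obtain
$$\frac{\sigma^2}N\to1-2(1-\eta)\,c\eta\;\mathbb E\nu\;\mathbb E[\zeta\chi(\zeta)]+c^2\eta^2\;\mathbb E\nu^2\;\mathbb E\chi(\zeta)^2.\tag{13}$$
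Here $\nu$ is the limiting count $\nu_v$ of the row played at a uniform time of the cycle, set to zero during the learning period. The numbers $c$, $\mathbb E\nu$ and $\mathbb E\nu^2$ are bounded above and away from zero, uniformly in $\tau\ge1$. So (13) is below 1 for a small fixed $\eta$.

To make (13) small, choose $\eta$ such that
$$\frac{c\eta}{1-\eta}=\frac{\mathbb E\nu\;\mathbb E[\zeta\chi]}{\mathbb E\nu^2\;\mathbb E\chi^2}.$$
Then (13) becomes
$$1-(1-\eta)^2\,\frac{(\mathbb E\nu)^2}{\mathbb E\nu^2}\,\frac{(\mathbb E[\zeta\chi])^2}{\mathbb E\chi^2}.$$
The last ratio is close to 1 when $\chi$ is a large multiple of the identity, rounded and truncated far out. The first ratio tends to $(L-1)/(L+1)$ as $\tau\to\infty$. With $\chi$ and $L$ fixed, $c=2\pi\alpha^{-1/2}e^{-2\pi^2V}$ diverges as $\alpha\to0$, uniformly in $\tau$, and so $\eta\to0$. This proves both assertions for (a).

The same calculation, with $\nu=1$, applies to the *ideal profile* $s^*$. This is the profile obtained when the integer $z_i$ counts each row of the table at the start of the cycle exactly once. The calculation is unaffected if $\omega$ changes by a factor $1+o(1)$. For (b) and (c) it suffices to reproduce $s^*$ with fewer states.

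For (b) we use a vernier, a noise-tolerant version of counting with several moduli [11]. Since $N^{1/4}\ll k\ll N^{1/2}$, there is an integer $k'<k$ with $k'\sim k$ and $\omega':=2\pi(1/k'-1/k)\sim\omega$. A cycle lasts $\lceil P\ln^2N\rceil$ rounds. It opens with two sweeps of $\lceil2P\ln N\rceil$ rounds each, in which everybody plays $+$. Within a sweep only the first reading of each label is used, and the record tells the agents which readings these are.

In the first sweep an agent computes her sum $z'_i$ modulo $k$. She rounds the angle $-2\pi z_i'/k$ to a multiple of $2\pi/k'$. In the second sweep she adds her increments to this angle in units of $2\pi/k'$. If their sum is $z_i''$, she ends with the angle
$$\omega'z_i+O\big((1+|z_i'-z_i|+|z_i''-z_i|)/k\big)\pmod{2\pi},$$
which she uses in place of $\omega z_i$.

With probability $1-o(1)$ both sweeps contain all labels. On this event $z_i'-z_i$ and $z_i''-z_i$ involve only the $O(N^{1-\gamma}\ln N)$ redrawn rows. They are sums of independent signs with bounded coefficients, so their mean squares are $o(k^2)$. The resulting profile $s$ can thus be coupled with $s^*$ so that $\mathbb E|v_s-v_{s^*}|^4=o(1)$.

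After the sweeps, $\mathbb EA(t)^2/N=\mathbb E|X_tv_s|^2/P$. The operator norm of a random $P\times2N$ sign matrix satisfies $\mathbb E\|X_t\|^4=O(N^2)$, so replacing $s$ by $s^*$ changes this quantity by $o(1)$. The sweeps, and the rows redrawn during the cycle, account for a vanishing fraction of rounds. In those rounds the ideal rule has $\mathbb EA^2=N$. This proves (b).

For (c) we use Barrington's theorem [10]: a Boolean circuit of fan-in two and depth $h$ can be evaluated by a five-state program of at most $4^h$ instructions, each of which reads one prescribed input bit. Draw in advance the coin that decides an agent's switch. Her ideal choice is then a function of a sum of $P$ bounded integers, so it has a circuit of depth $O(\log N)$. For large $N$ it therefore has a five-state program of length $N^{C_1}$, with $C_1$ an absolute integer constant.

Allot $N^2$ rounds to each instruction, while everybody plays $+$. The agent executes the instruction at the first reading of the required label, and uses one extra bit to remember that she has done so. This takes ten states. Let cycles last $N^{C_1+3}$ rounds and set $C_0=C_1+5$. Only a fraction $O(N^{-2})$ of cycles contain a renewal or miss a required label, and these add $O(1)$ to $\sigma^2$ because $A^2\le N^2$. In all other cycles the agents play $s^*$ in all but a fraction $1/N$ of the rounds. ∎

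In conclusion, we have determined to leading order the number of bits that agents need in order to coordinate in the non-stationary world of [3], for all $\tau=N^{o(1)}$. With $(\frac12-\delta)\log_2N$ bits, no rule of the kind defined above changes the limiting law of the attendance. With $\frac12\log_2N$ bits a counter lowers the fluctuations, and for small $\alpha$ and large $\tau$ it removes almost all of them. Rereading lowers the exponent only when states survive for polynomially many readings, or, in a fixed world, after order $\ln N$ passes. These statements are asymptotic, and the exponent 200 has not been optimized. For constant $\tau$ a power of $\ln N$ separates our two bounds on $k$, and the exact exponent for $\tau=N^\gamma$ with small $\gamma>0$ remains open.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

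[3] M. Marsili, R. Mulet, F. Ricci-Tersenghi and R. Zecchina, *Learning to coordinate in a complex and non-stationary world*, arXiv:cond-mat/0105345.

[4] D. Challet, A. De Martino, M. Marsili and I. Pérez Castillo, *Minority games with finite score memory*, arXiv:cond-mat/0407595.

[5] D. J. Amit and S. Fusi, Neural Comput. **6**, 957 (1994); S. Lahiri and S. Ganguli, *A memory frontier for complex synapses*, NIPS 2013.

[6] C. Baldassi, A. Braunstein, N. Brunel and R. Zecchina, *Efficient supervised learning in networks with binary synapses*, arXiv:0707.1295.

[7] M. Braverman, S. Garg and D. P. Woodruff, *The coin problem with applications to data streams*, FOCS 2020.

[8] M. Braverman, S. Garg and O. Zamir, *Tight space complexity of the coin problem*, FOCS 2021; ECCC TR21-083.

[9] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff and J. Zhang, *A new information complexity measure for multi-pass streaming with applications*, arXiv:2403.20283.

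[10] D. A. Barrington, J. Comput. Syst. Sci. **38**, 150 (1989).

[11] R. K. Sinha and J. S. Thathachar, J. Comput. Syst. Sci. **55**, 373 (1997).

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013); T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Ch. 17.

[13] J. Steinberger, *The distinguishability of product distributions by read-once branching programs*, CCC 2013. For non-identical biases see G. Cohen, A. Ganor and R. Raz, *Two sides of the coin problem*, ECCC TR14-023.

[14] J. Langford and J. Shawe-Taylor, *PAC-Bayes and margins*, NIPS 2002.

[15] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, SODA 2012.
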